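\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A direct proof of forward invariance for predictive safety filters with Lipschitz constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive safety filter (PSF) restricts the input of a system by differentiating the safety constraints through the flow of a backup controller. For piecewise affine systems with non-smooth constraints, these derivatives need not exist. He, Alan, Shi, van den Boom, and De Schutter therefore impose the barrier inequalities for all elements of the Clarke derivatives, and their main theorem states that the resulting policy keeps the constrained reachable set invariant. Their proof combines a minimum over the prediction horizon, non-smooth calculus, and a comparison theorem. This paper gives a short proof that uses none of these. We shift the trajectory and its prediction slightly, apply the ordinary chain rule, and let the shifts vanish. The proof applies to locally Lipschitz constraints and backup flows, and to every trajectory along which the filter is enforced almost everywhere, with the class $\mathcal K_\infty$ functions extended by non-positive values to negative arguments. It needs no regularity of the policy. We also show by example that enforcing the filter only inside the safe set is not sufficient in general.
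\end{abstract}

\section{Introduction}

\subsection{Background}
Control barrier functions (CBFs) turn a state constraint into an inequality on the input. A CBF with a large safe set is hard to find, so the backup approach \cite{gurriet,chen} starts from a small safe set and a controller that is safe on it. The safe set is then enlarged to all states that this controller brings to the small set in time $T$ without violating the constraint. A predictive safety filter (PSF) protects the enlarged set with one CBF inequality for each prediction time and one terminal inequality.

These inequalities contain the gradient of a constraint function and the Jacobian of the backup flow. For piecewise affine (PWA) systems with Lipschitz constraints, either may fail to exist, and a trajectory may remain among the exceptional states for a whole time interval. He et al.\ \cite{he} introduced the \emph{all-elements PSF}, which imposes the inequalities for every element of the two Clarke derivatives. Their main result \cite[Theorem 2]{he} is that this filter makes the enlarged set forward invariant.

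The proof in \cite{he} first merges the constraints into one function by minimizing over the horizon. It then describes the Clarke derivative of this minimum, applies a non-smooth chain rule, passes to the generalized directional derivative and from there to a Dini derivative, and finally invokes the comparison theorem.

\subsection{Contributions}
This paper contains two results.

1. We prove the forward invariance theorem directly from the definition of the Clarke derivative (Theorem \ref{main}). The only tools are the theorems of Rademacher and Fubini and Fatou's lemma. The proof covers locally Lipschitz constraints and flows, and every trajectory along which the filter is enforced almost everywhere, under the usual sign convention \eqref{sign}. It does not use the PWA structure, the assumption of \cite{he} on the backup controller, or Lipschitz continuity of the policy or of the class $\mathcal K_\infty$ functions.

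2. We examine the variant in which the inequalities are imposed only inside the safe set, as in \cite[Lemma 2]{he}. Invariance can then fail (Example \ref{counter}). For locally Lipschitz dynamics, policy, and class $\mathcal K_\infty$ functions, it holds for the closure of the strictly safe states (Proposition \ref{inside}). Theorem \ref{main} does not depend on this part.

Feasibility of the filter and computation of the sensitivities are separate topics of \cite{he} and are not treated here.

\subsection{Related work}
\textbf{Predictive safety filters.} The smooth theory is developed in \cite{gurriet,chen}, and the minimum function used in \cite{he} comes from \cite{chen}. Cohen et al.\ \cite{cohen} characterize invariance under infinitely many constraints by conditions on the boundary of the set. They assume continuous differentiability in the state and a constraint qualification, so their result does not cover the present setting.

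\textbf{Non-smooth CBFs.} Invariance theorems for locally Lipschitz barrier functions are given in \cite{glotfelter,maghenem,jirwankar}. Treating one constraint at a time, and integrating over an interval on which it is violated, is a standard argument; see the proof of \cite[Theorem 1]{maghenem}. We use it as our last step. The need to impose barrier inequalities outside the safe set, when no regularity condition is assumed, is explained in \cite{konda}. The distinction between strict and closed super-level sets also appears in \cite{viscosity}.

\textbf{Non-smooth calculus.} The shortest alternative to \cite{he} that we can assemble from the literature applies a Lipschitz barrier theorem to each predicted constraint. This needs a rule for differentiating a Lipschitz function along a solution. It also needs the chain rule for generalized Jacobians, which rests on a non-smooth mean value theorem \cite[Section 2.6]{clarkebook}. Underneath that calculus lies an idea of Clarke: by Fubini's theorem, almost every translate of a segment meets a given null set in a set of length zero \cite{clarke75,clarke76}. We borrow this idea. Our observation is that applying it once, to the trajectory and its prediction together, makes all the intermediate results unnecessary.

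\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\mathrm{clo}$ for closure, and $\mathrm{conv}$ for convex hull. The classical Jacobian of $g$ is $Dg$, and gradients are row vectors. The terms ``null'' and ``almost every'' (a.e.) refer to Lebesgue measure. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$.

\section{Preliminaries and backup CBFs}\label{prelim}

Consider the system
\begin{equation}\label{system}
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subseteq\mathbb R^m .
\end{equation}
The state constraint set is $X=\{x\mid h_X(x)\ge0\}$ and the backup set is $S_{\rm b}=\{x\mid h_{\rm b}(x)\ge0\}$, where $h_X,h_{\rm b}:\mathbb R^n\to\mathbb R$ are locally Lipschitz.

A \emph{solution} under a policy $\pi$ is a locally absolutely continuous curve $x:[0,t_{\rm f})\to\mathbb R^n$, with $t_{\rm f}\le\infty$, such that for a.e.\ $t$ the input $\pi(x(t))$ is defined and $\dot x(t)=f(x(t),\pi(x(t)))$. A set is \emph{forward invariant} if every solution that starts in it stays in it on $[0,t_{\rm f})$.

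\subsection{Backup flow}
Let $\pi_{\rm b}$ be a backup controller, and let $\phi_\tau(x)$ be the state reached from $x$ after time $\tau$ under $f_{\rm b}(x):=f(x,\pi_{\rm b}(x))$. Fix a horizon $T\ge0$. We require only that $\phi_\tau(x)$ be continuous on $[0,T]\times\mathbb R^n$ and locally Lipschitz in $x$ for each $\tau$.

This holds in the setting of \cite{he}. There $f_{\rm b}$ is continuous and PWA with finitely many pieces, hence globally Lipschitz, and Gronwall's inequality makes each $\phi_\tau$ globally Lipschitz.

\begin{definition}[Constrained reachable set \cite{chen,he}]
The set $\Phi=\Phi_{\rm const}(S_{\rm b},T)$ consists of the states $x$ with $\phi_\tau(x)\in X$ for all $\tau\in[0,T]$ and $\phi_T(x)\in S_{\rm b}$.
\end{definition}

\subsection{Generalized sensitivity}
\begin{definition}[Clarke derivative \cite{clarke76}]\label{clarke}
For a locally Lipschitz map $g:\mathbb R^n\to\mathbb R^p$,
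\[
\partial_{\rm C}g(x):=\mathrm{conv}\Big\{\lim_{k\to\infty}Dg(x_k)\ \Big|\ x_k\to x\Big\},
\]
where the sequences are those along which $Dg(x_k)$ exists and converges.
\end{definition}

Rademacher's theorem states that such a map is differentiable outside a null set \cite[Section 3.1]{evans}. We use Fubini's theorem in the following form: a Borel subset of $\mathbb R^p\times\mathbb R^q$ is null if and only if almost all of its sections parallel to one factor are null.

\subsection{The all-elements PSF}
Let $\alpha,\alpha_{\rm b}\in\mathcal K_\infty$. We list the predicted constraints as
\[
\mathcal G:=\{(h_X,\phi_\tau,\alpha)\mid\tau\in[0,T]\}\cup\{(h_{\rm b},\phi_T,\alpha_{\rm b})\},
\]
so that, by definition,
\begin{equation}\label{Phi}
\Phi=\{x\mid h(\phi(x))\ge0\ \text{ for all }(h,\phi,\gamma)\in\mathcal G\}.
\end{equation}
Let $V(x)$ be the set of velocities $v\in\mathbb R^n$ such that
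\begin{equation}\label{constraint}
\xi Qv\ge-\gamma\big(h(\phi(x))\big)
\end{equation}
for all $(h,\phi,\gamma)\in\mathcal G$, all $\xi\in\partial_{\rm C}h(\phi(x))$, and all $Q\in\partial_{\rm C}\phi(x)$. Given a reference policy $\pi_{\rm r}$, the all-elements PSF \cite[Eq.~(11)]{he} is
\begin{equation}\label{psf}
\pi_{\rm safe}(x)\in\operatorname*{argmin}_{u\in U,\ f(x,u)\in V(x)}\|u-\pi_{\rm r}(x)\|^2 ,
\end{equation}
defined at every state where a minimizer exists.

At states outside $\Phi$, problem \eqref{psf} evaluates $\alpha$ or $\alpha_{\rm b}$ at negative arguments. These values are left implicit in \cite{he}. We allow any continuous extensions to $\mathbb R$ with
\begin{equation}\label{sign}
\alpha(s)\le0,\quad\alpha_{\rm b}(s)\le0\qquad\text{for }s\le0 .
\end{equation}
This includes the customary extended class $\mathcal K$ functions and the extension by zero.

\subsection{Problem statement}
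The statement to be proved is \cite[Theorem 2]{he}. It asserts that $\pi_{\rm safe}$ renders $\Phi$ forward invariant under the following hypotheses:
\begin{itemize}
\item[(a)] $f$ is continuous and PWA, $\pi_{\rm b}$ is piecewise linear with $f_{\rm b}$ continuous, and $h_{\rm b}$ is Lipschitz;
\item[(b)] $\pi_{\rm b}(X)\subseteq U$, $S_{\rm b}\subseteq X$, and $\xi f_{\rm b}(x)\ge-\alpha_{\rm b}(h_{\rm b}(x))$ whenever $x\in S_{\rm b}$ and $\xi\in\partial_{\rm C}h_{\rm b}(x)$;
\item[(c)] $\pi_{\rm safe}$ is locally Lipschitz.
\end{itemize}
We obtain the conclusion without (b) and (c). Hypothesis (a) serves only to provide the Lipschitz flow.

\section{Performance analysis}

\begin{theorem}[Forward invariance]\label{main}
Let $h_X$, $h_{\rm b}$, and $\phi_\tau$, $\tau\in[0,T]$, be locally Lipschitz, and let $\alpha,\alpha_{\rm b}$ be continuous and satisfy \eqref{sign}. Let $x:[0,t_{\rm f})\to\mathbb R^n$ be locally absolutely continuous, with $x(0)\in\Phi$ and $\dot x(t)\in V(x(t))$ for a.e.\ $t$. Then $x(t)\in\Phi$ for all $t\in[0,t_{\rm f})$. In particular, $\pi_{\rm safe}$ renders $\Phi$ forward invariant.
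\end{theorem}

\begin{proof}
Fix $(h,\phi,\gamma)\in\mathcal G$ and put $y(t):=h(\phi(x(t)))$. By \eqref{Phi}, it suffices to show that $y\ge0$. Consider any interval $[a,b]\subset[0,t_{\rm f})$.

\emph{Step 1: Shifting.} By Rademacher's theorem, $h$ and $\phi$ are both differentiable outside a Borel null set $N\subset\mathbb R^n$. The triples $(t,z,w)\in[a,b]\times\mathbb R^n\times\mathbb R^n$ with
\begin{equation}\label{bad}
x(t)+z\in N\quad\text{or}\quad\phi(x(t)+z)+w\in N
\end{equation}
form a Borel set. It is null by Fubini's theorem, because with the other variables fixed, the first condition confines $z$, and the second confines $w$, to a translate of $N$. By Fubini's theorem again, we can choose $(z_k,w_k)\to0$ such that, for each $k$, \eqref{bad} holds only for a null set of times. The functions
\[
y_k(t):=h\big(\phi(x(t)+z_k)+w_k\big)
\]
are absolutely continuous on $[a,b]$ and converge pointwise to $y$. The ordinary chain rule gives, for a.e.\ $t$ and all $k$,
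\begin{equation}\label{chain}
\dot y_k(t)=Dh\big(\phi(x(t)+z_k)+w_k\big)\,D\phi(x(t)+z_k)\,\dot x(t).
\end{equation}

\emph{Step 2: Removing the shifts.} The two Jacobians in \eqref{chain} are evaluated in a fixed compact set, so their norms are at most some $L$ independent of $k$ and $t$. For a.e.\ $t$, take a subsequence along which $\dot y_k(t)$ tends to its lower limit and both Jacobians converge. By Definition \ref{clarke}, their limits are some $\xi\in\partial_{\rm C}h(\phi(x(t)))$ and $Q\in\partial_{\rm C}\phi(x(t))$. Hence \eqref{constraint} yields
\[
\liminf_{k\to\infty}\dot y_k(t)=\xi Q\dot x(t)\ge-\gamma(y(t)).
\]
Since $|\dot y_k|\le L^2\|\dot x\|$, which is integrable, Fatou's lemma gives
\begin{equation}\label{integral}
y(b)-y(a)=\lim_{k\to\infty}\int_a^b\dot y_k\,dt\ge-\int_a^b\gamma(y(t))\,dt .
\end{equation}

\emph{Step 3: Conclusion.} Suppose that $y(b)<0$ for some $b$. As $y(0)\ge0$, there is a last time $a<b$ with $y(a)=0$. On $[a,b]$ we have $y\le0$, so $\gamma(y)\le0$ by \eqref{sign}. Then \eqref{integral} gives $y(b)\ge0$, a contradiction.

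The last assertion follows because, by \eqref{psf}, every solution under $\pi_{\rm safe}$ satisfies $\dot x(t)\in V(x(t))$ for a.e.\ $t$.
\end{proof}

\begin{remark}[Other policies]
The objective in \eqref{psf} plays no role. Theorem \ref{main} therefore covers any input that is feasible for \eqref{psf} at almost every time, including suboptimal and discontinuous choices. It covers Filippov solutions if the Filippov set at each $x$ is contained in $V(x)$, which is the condition proposed in \cite[Section V]{he}.
\end{remark}

\begin{remark}[Existence for all time]
Suppose that $f$ is continuous, $X$ is compact, and $\pi_{\rm safe}$ is defined and continuous on a neighborhood of $\Phi$. Then solutions from $\Phi$ exist by Peano's theorem and remain in the compact set $\Phi$. Hence they extend to $[0,\infty)$.
\end{remark}

\section{Filtering only inside the safe set}

The policy \eqref{psf} obeys \eqref{constraint} wherever it is defined. In contrast, the auxiliary result \cite[Lemma 2]{he} asserts invariance of $\{x\mid h(x)\ge0\}$, for Lipschitz data, from a barrier inequality on that set alone. This suggests applying the filter only on $\Phi$ and continuing the policy outside $\Phi$ in an arbitrary Lipschitz way. The next example shows that such a policy can be unsafe.

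\begin{example}\label{counter}
Let $\dot x=u$ with $U=[-1,1]$ and $\pi_{\rm b}=0$, so that every $\phi_\tau$ is the identity. Put $\sigma(x):=\max\{-1,\min\{x,1\}\}$. Hypotheses (a) and (b) hold in both of the following cases.

(i) Take $h_X=h_{\rm b}=-\sigma^2$, $\alpha(s)=\alpha_{\rm b}(s)=s$, and $\pi_{\rm r}=1$. Then $\Phi=\{0\}$ and $V(0)=\mathbb R$. The constant policy $1$ agrees with $\pi_{\rm safe}$ on $\Phi$, but its solution $x(t)=t$ leaves $\Phi$. Thus \cite[Lemma 2]{he}, as worded, needs an additional hypothesis.

(ii) Following \cite[Example 4]{konda}, take $h_X=h_{\rm b}=\sigma^3$, $\alpha(s)=\alpha_{\rm b}(s)=3s^{2/3}$ for $s\ge0$, and $\pi_{\rm r}=-1$. Then $\Phi=[0,\infty)$. For $x\in\Phi$, every $\xi\in\partial_{\rm C}h_X(x)$ satisfies $\xi\le3\sigma(x)^2=\alpha(h_X(x))$, so $-1\in V(x)$. The constant policy $-1$ agrees with $\pi_{\rm safe}$ on $\Phi$ and drives every state out of $\Phi$.

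In both cases the constant policy violates \eqref{constraint} as soon as the state leaves $\Phi$, in agreement with Theorem \ref{main}.
\end{example}

Inequality \eqref{integral} also gives a positive result for this variant. Define the set of strictly safe states
\[
\Phi_+:=\{x\mid h(\phi(x))>0\ \text{ for all }(h,\phi,\gamma)\in\mathcal G\}.
\]

\begin{proposition}\label{inside}
In the setting of Section \ref{prelim}, let $f$ and $\pi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, and let $\alpha,\alpha_{\rm b}$ be locally Lipschitz on $[0,\infty)$. If $f(x,\pi(x))\in V(x)$ for all $x\in\Phi$, then $\pi$ renders $\Phi_+$ and $\mathrm{clo}(\Phi_+)$ forward invariant. In particular, $\Phi$ is forward invariant if $\Phi=\mathrm{clo}(\Phi_+)$.
\end{proposition}

\begin{proof}
The set $\Phi$ is closed, and $\Phi_+$ is open because $[0,T]$ is compact. Suppose that a solution starts in $\Phi_+$ and first leaves it at time $b$. Then $x([0,b])\subseteq\Phi$, and for some $(h,\phi,\gamma)\in\mathcal G$ the function $y=h\circ\phi\circ x$ satisfies $y(b)=0$. Choose $K$ with $\gamma(y(t))\le Ky(t)$ on $[0,b]$. The derivation of \eqref{integral} used \eqref{constraint} only on the interval of integration, so
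\[
0\le y(a)\le K\int_a^b y(t)\,dt\qquad\text{for all }a\in[0,b].
\]
Gronwall's inequality in reversed time gives $y(0)=0$, contradicting $x(0)\in\Phi_+$. Hence $\Phi_+$ is forward invariant.

By continuous dependence on the initial state \cite[Theorem 3.5]{khalil}, a solution starting in $\mathrm{clo}(\Phi_+)$ is, on each compact time interval, a limit of solutions starting in $\Phi_+$. It therefore stays in $\mathrm{clo}(\Phi_+)$.
\end{proof}

For invariance of $\Phi$ itself, Example \ref{counter}(i) shows that the condition $\Phi=\mathrm{clo}(\Phi_+)$ cannot be omitted. Example \ref{counter}(ii) shows the same for the Lipschitz condition on $\alpha$ and $\alpha_{\rm b}$.

\section{Conclusions and future work}
For locally Lipschitz constraints and backup flows, and under the sign convention \eqref{sign}, the safety of the all-elements PSF follows from the ordinary chain rule along shifted trajectories. The argument also explains the design of the filter: as the shifts vanish, the Jacobians accumulate at elements of the Clarke derivatives, and the filter has constrained all of them.

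Since the policy need not be regular for this conclusion, the remaining difficulty for mixed-integer filters is the existence of closed-loop solutions. Finding checkable conditions for their existence when $\pi_{\rm safe}$ is discontinuous is a natural next step.

\end{document}
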